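# Une preuve élémentaire de la vitesse uniforme d'un estimateur à noyau de la fonction de répartition conditionnelle pour des données associées

Claude

*Autonomous unpublished manuscript*

# An elementary proof of the uniform rate of a kernel conditional distribution estimator for associated data

**RÉSUMÉ.** Nous redémontrons la vitesse uniforme presque sûre obtenue par Adjoudj et Tatachak pour des données stationnaires associées, à covariances exponentiellement décroissantes, sous les conditions de régularité locale qu'utilise leur preuve. L'argument est celui de Chernoff, avec un produit plafonné à 1.

**ABSTRACT.** We give a short, self-contained proof of the almost sure uniform rate obtained by Adjoudj and Tatachak for a kernel estimator of the conditional distribution function. The data are stationary and associated, with exponentially decaying covariances. The argument is Chernoff's, with the running product capped at 1, and it uses no cumulants, coupling or imported exponential inequality. The rate and the whole range of bandwidths are retained, and two hypotheses are dropped. The regularity conditions are taken in the local form that the original proof uses; an example shows that one of them is insufficient as printed.

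**MOTS-CLÉS.** Association, estimateur à noyau, inégalité exponentielle, quantile conditionnel.

**KEYWORDS.** Association, conditional quantile, exponential inequality, kernel estimator.

## Introduction

Reference curves and prediction intervals are built from conditional quantiles, which are usually estimated by inverting an estimate of the conditional distribution function (df). A uniform error bound for that estimate is therefore the basic result to prove. Kernel methods for this problem are studied in [MEHRA et al. 1991] and [YU and JONES 1998], and in [OULD-SAÏD et al. 2009] for truncated mixing data.

The dependence considered here is that of [ESARY et al. 1967]. A family of random variables is *associated* if any two square-integrable, coordinate-wise non-decreasing functions of finitely many of them have non-negative covariance. A sequence of vectors is associated if the family of all its coordinates is.

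For such data with exponentially decaying covariances, Theorem 1 of [ADJOUDJ and TATACHAK], cited below as [AT], gives the same uniform rate as under independence. Its proof rests on the inequality of [DOUKHAN and NEUMANN 2007], which, like that of [KALLABIS and NEUMANN 2006], is obtained by bounding cumulants of all orders. To apply it, [AT] estimate covariances between products of arbitrary length in two ways, interpolate between the estimates, and split the variance into short and long lags.

A more elementary method cuts the sum into blocks and factorizes its Laplace transform approximately. For associated variables see [IOANNIDES and ROUSSAS 1999], [OLIVEIRA 2005] and [XING et al. 2008]; see also [DOUGE 2007] for an exponential inequality applied to density estimation. The obstacle is that the factorization error involves the Lipschitz constant of a long product of exponentials, which is exponentially large. The block-by-block recursion of [WINTENBERGER 2010], to which ours is closest, avoids this through $L^\infty$ bounds on conditional expectations. No such bounds are assumed here.

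Our proof makes the elementary method work through two observations.

1. If the product is capped at 1 after each block, it still detects a large deviation, and its Lipschitz constant no longer grows.
2. The variance is then needed only on blocks of length $\log^2N$. There the crudest bound suffices, because what it loses is absorbed by the stated rate.

Association is used once, in a classical covariance inequality whose short proof is included.

Section 1 defines the estimators and Section 2 states the assumptions and results. Section 3 gives an example concerning the smoothness assumption. All proofs are in Section 4.

## 1. Notation and estimates

Let $W_i=(\mathbf X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i\ge1$, be a strictly stationary associated sequence of square-integrable vectors. Write $f$ for the density of $W_1$ and $v$ for that of $\mathbf X_1$. The conditional df is

$$F(y|\mathbf x)=\frac{F_1(\mathbf x,y)}{v(\mathbf x)},\qquad F_1(\mathbf x,y)=\int_{-\infty}^yf(\mathbf x,s)\,ds .$$

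Given a kernel $K_d$, a df $H$ and bandwidths $h_K,h_H$ depending on $N$, put

$$v_N(\mathbf x)=\frac1{Nh_K^d}\sum_{i=1}^NK_d\Big(\frac{\mathbf x-\mathbf X_i}{h_K}\Big),\qquad 
F_{1,N}(\mathbf x,y)=\frac1{Nh_K^d}\sum_{i=1}^NK_d\Big(\frac{\mathbf x-\mathbf X_i}{h_K}\Big)H\Big(\frac{y-Y_i}{h_H}\Big).$$

The estimator is $F_N(y|\mathbf x)=F_{1,N}(\mathbf x,y)/v_N(\mathbf x)$, with $0/0=0$. For $p\in(0,1)$, the conditional quantile and its estimator are

$$q_p(\mathbf x)=\inf\{y:F(y|\mathbf x)\ge p\},\qquad q_{p,N}(\mathbf x)=\inf\{y:F_N(y|\mathbf x)\ge p\}.$$

We write $|\cdot|$ for the $\ell^1$ norm, to which all Lipschitz constants refer. Constants $C$ may vary, but depend neither on $N$ nor on $(\mathbf x,y)$.

## 2. Main results

Fix a compact set $\Omega_0\subset\mathbb R^d$ with $\gamma:=\inf_{\Omega_0}v>0$, and let $D=\Omega_0\times[a,b]$. As in [AT], dependence is measured by

$$\eta_{ij}=\sum_{k,\ell=1}^d\operatorname{cov}(X_i^k,X_j^\ell)+2\sum_{k=1}^d\operatorname{cov}(X_i^k,Y_j)+\operatorname{cov}(Y_i,Y_j).$$

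### 2.1. *Assumptions*

Below, $V$ is an arbitrarily small open neighbourhood of $\Omega_0$.

**(H1)** $h_K\to0$, $h_H\to0$, $\log^5N/(Nh_K^d)\to0$ and $Nh_Hh_K^d\to\infty$.

**(H2)** $K_d$ is a compactly supported probability density with mean zero, and is Hölder continuous with exponent $\beta\in(0,1)$.

**(H3)** $H$ has a continuous, compactly supported density $H^{(1)}$ with mean zero.

**(H4)** There are $\tau_0,\tau>0$ such that $\eta_{ij}\le\tau_0e^{-\tau|i-j|}$ for $i\neq j$.

**(H5)** $v$ is bounded, and has bounded second-order partial derivatives on $V$.

**(H6)** The pairs $(\mathbf X_1,\mathbf X_{1+j})$, $j\ge1$, have densities that are bounded on $V^2$, uniformly in $j$.

**(H7)** $F_1$ has bounded second-order partial derivatives on a neighbourhood of $D$.

#### 2.1.1. Comments on the assumptions

The numbering follows [AT]. We do not need their condition $Nh_K^{d(1-\beta)+2\beta}\to\infty$, nor their assumption (H8) on the density of $(W_1,W_{1+j})$. On two points we state what their proof uses rather than what is printed.

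First, the bounds on derivatives and pair densities in (H5) and (H6) are printed for $\Omega_0$ only. They are applied on kernel windows centred in $\Omega_0$, and these windows extend beyond it. This is why we write $V$.

Second, the printed (H7) asks that $f$ be bounded and of class $C^2$, whereas Lemma 2 of [AT] expands $F_1$ to second order. The printed condition implies ours when $Y$ is bounded below, as a lifetime is. More generally, it does so when the first and second $\mathbf x$-derivatives of $f$ are dominated on $V$ by an integrable function of $y$. Without some such proviso the rate can fail, as Section 3 shows.

### 2.2. *Strong uniform consistency*

**PROPOSITION 1–** *Assume (H1)–(H6). Then, $\mathbb P$-a.s. as $N\to\infty$,*

$$\sup_{D}|F_{1,N}-\mathbb EF_{1,N}|+\sup_{\Omega_0}|v_N-\mathbb Ev_N|=O\left(\sqrt{\frac{\log N}{Nh_K^d}+\frac{\log^3N}{N}}\right).$$

**THEOREM 1–** *Assume (H1)–(H7). Then, $\mathbb P$-a.s. as $N\to\infty$,*

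$$\sup_{\mathbf x\in\Omega_0}\ \sup_{a\le y\le b}|F_N(y|\mathbf x)-F(y|\mathbf x)|=O\left(\sqrt{\frac{\log N}{Nh_K^d}}+h_K^2+h_H^2\right).$$

**COROLLARY 1–** *Assume (H1)–(H7), fix $p\in(0,1)$ and write $f(y|\mathbf x)=\partial_yF(y|\mathbf x)$. Suppose that $F(a|\mathbf x)<p<F(b|\mathbf x)$ and $f(q_p(\mathbf x)|\mathbf x)>0$ for every $\mathbf x\in\Omega_0$. Then, $\mathbb P$-a.s. as $N\to\infty$,*

$$\sup_{\mathbf x\in\Omega_0}|q_{p,N}(\mathbf x)-q_p(\mathbf x)|=O\left(\sqrt{\frac{\log N}{Nh_K^d}}+h_K^2+h_H^2\right).$$

**REMARK 1–** *The term $\log^3N/N$ is absent from Proposition 1 of [AT]. It comes from our crude variance bound and costs nothing in Theorem 1, by (4) below. In their Corollary 1, positivity of the density is printed at $q_{p,N}$; we impose it at $q_p$, where their proof uses it.*

## 3. A synthetic example

This section shows that the printed form of (H7) is insufficient. The proofs in Section 4 do not depend on it.

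Let $d=1$, and let $v$ be a smooth density that is positive on $(-1,1)$ and zero elsewhere. Let $\Lambda$ be the Student df with three degrees of freedom, which has finite variance and satisfies $\Lambda'(s)\ge C^{-1}(1+|s|)^{-4}$. Let $\chi$ be smooth, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. For $|x|\le1$ set

$$F(y|x)=\Lambda(y-x)+\varepsilon|x|^{3/2}\chi(|x|^{1/8}y).$$

Both first partial derivatives of the last term are at most $C\varepsilon|x|^{1/2}$ in absolute value. They vanish unless $|x|^{1/8}|y|\le2$, and in that region $\Lambda'(y-x)\ge C^{-1}|x|^{1/2}$. So for small $\varepsilon>0$, $F(y|x)$ is a df in $y$ and is non-increasing in $x$.

By the quantile transform, $(X,Y)$ is then a non-decreasing function of $X$ and an independent uniform variable. Hence independent copies of $(X,Y)$ form an associated sequence, since non-decreasing functions of independent variables are associated [ESARY et al. 1967]. The density

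$$f(x,y)=v(x)\big[\Lambda'(y-x)+\varepsilon|x|^{13/8}\chi'(|x|^{1/8}y)\big]$$

is bounded and smooth, because its last term vanishes near every point of the line $x=0$.

Take $\Omega_0=[-\frac12,\frac12]$, $[a,b]=[-1,1]$, $h_K=h_H=h=N^{-1/5}$, and kernels as in (H2)–(H3). All the printed hypotheses of [AT] hold. Near the origin, however, $F_1(x,y)=v(x)\Lambda(y-x)+\varepsilon v(x)|x|^{3/2}$, so formula (5) below gives

$$\mathbb EF_{1,N}(0,0)-F_1(0,0)=\varepsilon v(0)h^{3/2}\int|u|^{3/2}K_1(u)\,du+O(h^2).$$

Also $\mathbb Ev_N(0)-v(0)=O(h^2)$. By Proposition 1, which does not use (H7), and identity (6) below, $F_N(0|0)-F(0|0)$ is almost surely of exact order $N^{-3/10}$. This is larger than the asserted rate $N^{-2/5}\sqrt{\log N}$.

## 4. Auxiliary results and proofs

The first lemma goes back to [NEWMAN 1980]; see also [BIRKEL 1988, Lemma 3.1] and [BULINSKI and SHASHKIN 2007].

**LEMMA 1–** *Assume (H4). Let $I,J\subset\{1,\dots,N\}$ be at distance at least $L\ge1$. If $\Phi$ is an $M_1$-Lipschitz function of $(W_i)_{i\in I}$ and $\Psi$ is an $M_2$-Lipschitz function of $(W_j)_{j\in J}$, then*

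$$\operatorname{cov}(\Phi,\Psi)\le\tau_0M_1M_2N^2e^{-\tau L}.$$

### 4.1. *Proof of Lemma 1*

By scaling, take $M_1=M_2=1$. Let $T_I$ be the sum of all coordinates of the $W_i$, $i\in I$, and define $T_J$ likewise. The functions $T_I\pm\Phi$ and $T_J\pm\Psi$ are coordinate-wise non-decreasing, so

$$0\le\operatorname{cov}(T_I+\Phi,T_J-\Psi)+\operatorname{cov}(T_I-\Phi,T_J+\Psi)=2\operatorname{cov}(T_I,T_J)-2\operatorname{cov}(\Phi,\Psi).$$

Finally, $\operatorname{cov}(T_I,T_J)=\sum_{i\in I,\,j\in J}\frac12(\eta_{ij}+\eta_{ji})\le\tau_0N^2e^{-\tau L}$. □

**LEMMA 2–** *Assume (H4). Let $g:\mathbb R^{d+1}\to[0,1]$ be $M$-Lipschitz, and put $\xi_i=g(W_i)-\mathbb Eg(W_i)$. Let the integer $L\ge1$ and the number $\sigma>0$ satisfy $\mathbb E(\xi_1+\dots+\xi_n)^2\le n\sigma^2$ for all $n\le L$. Then, for $0<\lambda\le1/L$ and $t>0$,*

$$\mathbb P\left(\Big|\sum_{i=1}^N\xi_i\Big|>\frac{2t}\lambda\right)\le4Ne^{\lambda^2\sigma^2N}\Big(e^{-t}+3\tau_0M^2N^3e^{-\tau L}\Big).$$

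### 4.2. *Proof of Lemma 2*

Cut $\{1,\dots,N\}$ into consecutive blocks of length $L$, the last one possibly shorter. Choose a parity and a sign. Let $I_1,\dots,I_m$ be the blocks of that parity, with sizes $n_1,\dots,n_m$, and put $B_k=\pm\lambda\sum_{i\in I_k}\xi_i$ with that sign. On the event in the lemma, $B_1+\dots+B_m>t$ for at least one of the four choices. Fix a choice and define the capped product

$$U_0=e^{-t},\qquad U_k=\min\big(1,\ U_{k-1}e^{B_k}\big).\tag{1}$$

If no $U_k$ equals 1, then $e^{B_1+\dots+B_m-t}=U_m<1$. Hence

$$\mathbb P(B_1+\dots+B_m>t)\le\sum_{k=1}^m\mathbb P(U_k=1)\le\sum_{k=1}^m\mathbb EU_k.\tag{2}$$

Since $\lambda\le1$, each $B_k$ is an $M$-Lipschitz function of the data in its own block. The blocks are disjoint and $\log U_k=\min(0,\log U_{k-1}+B_k)$, so by induction $\log U_k$ is an $M$-Lipschitz function of the data in $I_1\cup\dots\cup I_k$. So is $U_k$, because the exponential is 1-Lipschitz on $(-\infty,0]$. Moreover $|B_k|\le\lambda L\le1$, so $e^{B_k}$ is $3M$-Lipschitz. Lemma 1 now gives

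$$\operatorname{cov}(U_{k-1},e^{B_k})\le\delta:=3\tau_0M^2N^2e^{-\tau L}.$$

From $e^s\le1+s+s^2$ on $[-1,1]$ and stationarity, $\mathbb Ee^{B_k}\le1+\mathbb EB_k^2\le e^{\lambda^2\sigma^2n_k}$. Therefore

$$\mathbb EU_k\le\mathbb E\big[U_{k-1}e^{B_k}\big]\le e^{\lambda^2\sigma^2n_k}\,\mathbb EU_{k-1}+\delta .$$

Iterating gives $\mathbb EU_k\le e^{\lambda^2\sigma^2N}(e^{-t}+N\delta)$. Insert this in (2), use $m\le N$, and add over the four choices. □

**REMARK 2–** *The alternating blocks are Bernstein's, and in logarithmic scale (1) is the reflected walk of [LINDLEY 1952]. Tail bounds with an additive dependence term are also known from coupling arguments under other conditions, as in [DEDECKER and PRIEUR 2004]. Here the reflection does the work of the coupling.*

### 4.3. *Proof of Proposition 1*

Write $h=h_K$ and $\kappa=\sup K_d$, and take $N$ large. Let $G:\mathbb R^{d+1}\to[0,1]$ be either of the functions

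$$G(\mathbf u,s)=\kappa^{-1}K_d(\mathbf u/h)H(s/h_H),\qquad G(\mathbf u,s)=\kappa^{-1}K_d(\mathbf u/h).$$

The two centred estimators are then $\kappa S_G(z)/(Nh^d)$, where

$$S_G(z)=\sum_{i=1}^N\big[G(z-W_i)-\mathbb EG(z-W_i)\big],\qquad z=(\mathbf x,y)\in D .$$

*Reduction to finitely many Lipschitz functions.* By (H1), both bandwidths exceed $1/N$. So (H2) and (H3) give $|G(w)-G(w')|\le CN|w-w'|^\beta$ when $|w-w'|\le1$. Put $M=N^{2/\beta}$ and take the usual Lipschitz envelope

$$\tilde G(w)=\inf_{w'}\{G(w')+M|w-w'|\}.$$

It is $M$-Lipschitz and $0\le\tilde G\le G$. Only points with $|w-w'|\le1/M$ matter in the infimum, so $G-\tilde G\le CNM^{-\beta}=C/N$.

Choose a $1/(MN)$-net $D_N\subset D$ with at most $N^c$ points, where $c$ is a constant. Replacing $G$ by $\tilde G$, and $z$ by a nearest point of the net, changes each summand by at most $C/N$. Thus

$$\sup_D|S_G|\le\max_{D_N}|S_{\tilde G}|+C.\tag{3}$$

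*Variance of a block.* Fix $z=(\mathbf x,y)\in D_N$ and let $g=\tilde G(z-\cdot)$. Since $K_d$ has compact support, $0\le g(W_i)\le\mathbb 1_{\{|\mathbf X_i-\mathbf x|\le Ch\}}$. By (H5) and (H6),

$$\mathbb E[g(W_i)^2]\le Ch^d,\qquad\mathbb E[g(W_i)g(W_j)]\le Ch^{2d}\quad(i\ne j).$$

A variance is at most the second moment. So the hypothesis of Lemma 2 holds, for a constant $C_0\ge1$, with

$$L=\lceil\log^2N\rceil,\qquad\sigma^2=C_0(h^d+Lh^{2d}).$$

*Union bound.* Take $\lambda=\sqrt{\log N/(N\sigma^2)}$ and $t=(c+4)\log N$. By (H1), $(\lambda L)^2\le4\log^5N/(Nh^d)\le1$. Lemma 2 therefore applies at each point of $D_N$, and

$$\mathbb P\Big(\max_{D_N}|S_{\tilde G}|>2(c+4)\sigma\sqrt{N\log N}\Big)\le4N^{c+2}\Big(N^{-c-4}+3\tau_0N^{3+4/\beta}e^{-\tau\log^2N}\Big)=O(N^{-2}).$$

Since $N\sigma^2\to\infty$, the Borel–Cantelli lemma and (3) give $\sup_D|S_G|=O(\sigma\sqrt{N\log N})$ a.s. Dividing by $Nh^d$ yields the stated bound. □

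### 4.4. *Proof of Theorem 1*

Let $r_N$ denote the rate in the theorem. For large $N$,

$$\frac{\log^3N}N\le\frac{\log N}{Nh_K^d}+h_K^4 .\tag{4}$$

Indeed, the first term on the right suffices if $h_K^d\le(\log N)^{-2}$. Otherwise $h_K^4\ge(\log N)^{-8}$, and the second term suffices. So the bound in Proposition 1 is $O(r_N)$.

Next, $H((y-Y_1)/h_H)=\int\mathbb 1_{\{Y_1\le y-h_Hs\}}H^{(1)}(s)\,ds$. Fubini's theorem and a change of variable give

$$\begin{aligned}\mathbb EF_{1,N}(\mathbf x,y)&=\iint F_1(\mathbf x-h_K\mathbf u,\,y-h_Hs)\,K_d(\mathbf u)H^{(1)}(s)\,d\mathbf u\,ds,\\ \mathbb Ev_N(\mathbf x)&=\int v(\mathbf x-h_K\mathbf u)\,K_d(\mathbf u)\,d\mathbf u .\end{aligned}\tag{5}$$

Both kernels have mean zero and compact support. By Taylor's formula, (H5) and (H7), these expectations differ from $F_1$ and $v$ by $O(h_K^2+h_H^2)$, uniformly on $D$.

Thus, almost surely, $F_{1,N}-F_1$ and $v_N-v$ are uniformly $O(r_N)$. In particular $v_N\ge\gamma/2$ on $\Omega_0$ for large $N$. The theorem follows from $0\le F(y|\mathbf x)\le1$ and the identity

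$$F_N(y|\mathbf x)-F(y|\mathbf x)=\frac{(F_{1,N}-F_1)(\mathbf x,y)-F(y|\mathbf x)\,(v_N-v)(\mathbf x)}{v_N(\mathbf x)}.\tag{6}$$

□

### 4.5. *Proof of Corollary 1*

By (H5) and (H7), $F(y|\mathbf x)$ and $f(y|\mathbf x)$ are continuous on $D$. The hypotheses make $q_p(\mathbf x)$ the unique solution of $F(y|\mathbf x)=p$. Its graph is therefore a compact subset of $\Omega_0\times(a,b)$, on which $f(\cdot|\cdot)$ is positive. So there are $s_0,\mu>0$ such that, for all $\mathbf x\in\Omega_0$, the inequality $|y-q_p(\mathbf x)|\le s_0$ implies $y\in[a,b]$ and $f(y|\mathbf x)\ge\mu$.

Let $\Delta_N$ be the supremum in Theorem 1. Almost surely, $\Delta_N<\mu s_0$ for large $N$. For every $s\in(\Delta_N/\mu,s_0]$ we then have

$$F_N(q_p(\mathbf x)-s\,|\,\mathbf x)\le p-\mu s+\Delta_N<p<p+\mu s-\Delta_N\le F_N(q_p(\mathbf x)+s\,|\,\mathbf x).$$

Since $F_N(\cdot|\mathbf x)$ is non-decreasing, $|q_{p,N}(\mathbf x)-q_p(\mathbf x)|\le s$. Hence $\sup_{\Omega_0}|q_{p,N}-q_p|\le\Delta_N/\mu$, and Theorem 1 gives the result. □

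## Bibliographie

ADJOUDJ L., TATACHAK A., *Some properties of a kernel conditional quantile estimator for associated data.* Laboratory MSTD, USTHB, Algiers. Cited as [AT].

BIRKEL T., On the convergence rate in the central limit theorem for associated processes. *Ann. Probab.* 16 (1988): 1685–1698.

BULINSKI A., SHASHKIN A., *Limit Theorems for Associated Random Fields and Related Systems.* World Scientific, 2007.

DEDECKER J., PRIEUR C., Coupling for τ-dependent sequences and applications. *J. Theoret. Probab.* 17 (2004): 861–885.

DOUGE L., Vitesses de convergence dans la loi forte des grands nombres et dans l'estimation de la densité pour des variables aléatoires associées. *C. R. Acad. Sci. Paris, Ser. I* 344 (2007): 515–518.

DOUKHAN P., NEUMANN M.H., Probability and moment inequalities for sums of weakly dependent random variables, with applications. *Stochastic Process. Appl.* 117 (2007): 878–903.

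ESARY J., PROSCHAN F., WALKUP D., Association of random variables, with applications. *Ann. Math. Statist.* 38 (1967): 1466–1474.

IOANNIDES D.A., ROUSSAS G.G., Exponential inequality for associated random variables. *Statist. Probab. Lett.* 42 (1999): 423–431.

KALLABIS R.S., NEUMANN M.H., An exponential inequality under weak dependence. *Bernoulli* 12 (2006): 333–350.

LINDLEY D.V., The theory of queues with a single server. *Proc. Cambridge Philos. Soc.* 48 (1952): 277–289.

MEHRA K.L., RAO M.S., UPADRASTA S.P., A smooth conditional quantile estimator and related applications of conditional empirical processes. *J. Multivariate Anal.* 37 (1991): 151–179.

NEWMAN C.M., Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74 (1980): 119–128.

OLIVEIRA P.E., An exponential inequality for associated variables. *Statist. Probab. Lett.* 73 (2005): 189–197.

OULD-SAÏD E., YAHIA D., NECIR A., A strong uniform convergence rate of a kernel conditional quantile estimator under random left-truncation and dependent data. *Electron. J. Stat.* 3 (2009): 426–445.

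WINTENBERGER O., Deviation inequalities for sums of weakly dependent time series. *Electron. Commun. Probab.* 15 (2010): 489–503. arXiv:0911.1682.

XING G., YANG S., LIU A., Exponential inequalities for positively associated random variables and applications. *J. Inequal. Appl.* (2008): Article ID 385362.

YU K., JONES M.C., Local linear quantile regression. *J. Amer. Statist. Assoc.* 93 (1998): 228–237.
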